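# HOW LONG MUST A FRESH KEY BE? SHARP RATES FOR INJECTION AT A FIXED CHANNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rewriter that must reproduce a given channel can inject only so much information about a fresh key, and a short key may inject less. For binary symmetric rewriting of a fair bit, a uniform key with $m=2^b$ values is known to lose $O(1/m)$ nats against the best unrestricted key. We determine how far this guarantee extends to other finite channels. If each input has at most $D$ possible outputs and $2\le D\le m$, the worst-case loss is $\Theta(\sqrt{D/m})$, with absolute constants. The lower bound holds for every key law on $m$ values and uses documents of $O(\log m)$ bits. For small $\varepsilon$, a loss of $\varepsilon$ therefore requires $\log_2D+2\log_2(1/\varepsilon)+O(1)$ key bits in the worst case, and this many always suffice. If the channel has only $d$ outputs in total, the binary rate returns: the loss is at most $d^{O(d)}/m$, whatever the number of inputs. The constant in this bound must be at least exponential in $d$.

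> *"A very little key will open a very heavy door."* — Charles Dickens, *Hunted Down* (1859)

Table 1: Injection lost by a uniform key with $m$ values.

| Channels | Worst-case loss | Reference |
|---|---|---|
| Binary symmetric, fair input, $m=2^b$ | $2\log(5/4)/m$ | Anonymous (2026) |
| At most $D$ outputs per input, $2\le D\le m$ | $\Theta(\sqrt{D/m})$ | Theorem 1 |
| At most $d$ outputs in total | At most $C_d/m$, where the least valid constant obeys $2^{\Omega(d)}\le C_d\le d^{O(d)}$ | Theorem 2 |

## 1 INTRODUCTION

A model that rewrites a document can mark its output with a key of its own. If the rewrite has a prescribed law after averaging over that key, the new mark leaves the retention of any earlier watermark unchanged. The designer is then free to maximize the information that the output carries about the new key.

Anonymous (2026) calls this quantity *injection*. That paper separates the entropy available to the rewriter, the injection attainable with a freely chosen key law, and the injection attainable with $b$ uniform bits. For the binary symmetric channel it computes all three. In that example, each additional key bit halves the worst-case difference between the last two.

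**How long must a fresh key be?** The binary channel is small in two ways: each input permits few outputs, and there are few outputs altogether. A task that offers two admissible edits of each document has the first property without the second. We show that the two properties give different rates.

**Present work.** Throughout, the averaged channel is reproduced exactly (Table 1).

1. **Few outputs per input give a square-root law.** The loss is at most $30\sqrt{D/m}$ for $m\ge D$, regardless of the size of the text space (Section 4).
2. **This law cannot be improved.** We construct matching channels for all $2\le D\le m$. For $D\ge3$, an unrestricted key uses all the available entropy on these channels, so the whole shortfall is due to key length (Section 4).
3. **Few outputs in total restore the binary rate.** The loss is $O(1/m)$ for every fixed output alphabet, with no logarithmic factor. Choosing an item from a random menu forces the constant to be exponential in the alphabet size (Section 5).

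## 2 RELATED WORK

Injection with an unrestricted key is the perfect-privacy problem of Rassouli & Gündüz (2023). Li & El Gamal (2018) bound its distance from the entropy cap, using a nonuniform key whose size can be the product of the two alphabet sizes. Flamich et al. (2026) and Li (2026) sharpen the corresponding channel-simulation bounds with unrestricted randomness. Coban et al. (2026) characterize the channels that attain the cap through exact covers. Our examples for $D\ge3$ belong to this class, and we show that their covers are stable. The closest result we know on the vanishing loss of a prescribed uniform key is Proposition 1 of Anonymous (2026).

Square-root errors are familiar from sampling a mixture (Newman, 1991), approximate Carathéodory bounds (Mirrokni et al., 2017), and empirical semi-discrete transport with bounded costs (Hundrieser et al., 2022). Here the cost is unbounded, and repairing a sample by entropy continuity loses a logarithm. A lower bound must also handle stochastic keyed channels, which can reproduce the mixture with a single key. Our upper bound uses random scores, as in Tsur et al. (2025), and exponential races (Li & El Gamal, 2018; Aaronson, 2023).

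Section 5 uses the rounding method of Beck & Fiala (1981). Discrepancy bounds for boxes under arbitrary measures carry powers of $\log m$ (Aistleitner et al., 2018), which we avoid for the functions relevant to injection. The menu channel comes from min-wise hashing, where exact families of rankings have exponential size (Broder et al., 2000). Chierichetti et al. (2021) study approximation by few rankings.

## 3 THE COST OF A FINITE KEY

Fix a finite input law and a channel $A$ from $Y$ to $Y'$, with output law $q$. We discard inputs and outputs of probability zero. Information is measured in nats. The *fresh budget* is $F_A=H(Y'\mid Y)$, and the *fiber* of an input $y$ is the support of $A(\cdot\mid y)$.

**Definition 1 (Realizations).** A *realization* of $A$ consists of a finite key $K\sim\nu$, independent of $Y$, and channels $G_k$ with $\sum_k\nu_kG_k=A$. Its output is $Y'\sim G_K(\cdot\mid Y)$ and its injection is $I(K;Y')$. The largest injection is denoted by

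- $J_{\rm free}$ when the key is unrestricted;
- $\overline J_m$ when the key has at most $m$ values;
- $J_m$ when the key is uniform on $m$ values.

Thus $J_m\le\overline J_m\le J_{\rm free}\le F_A$. The value $J_{\rm free}$ is attained by a finite key $U$ and deterministic maps $Y'=f_U(Y)$ (Rassouli & Gündüz, 2023; Anonymous, 2026, Section A.6).

Both upper bounds on the loss use a standard variational inequality (Nguyen et al., 2010). For a uniform key and any positive scores $v(k,z)$,

$$I(K;Y')\ \ge\ \mathbb E\log v(K,Y')+1-\frac1m\sum_{k,z}q(z)v(k,z).\tag{1}$$

It follows from $\log t\le t-1$. Once the scores are fixed, keys can be assigned to outputs separately for each input.

## 4 WHAT A SMALL FIBER GUARANTEES

A faithful rewrite has fibers no larger than the sets of outputs its task allows. Their size determines the worst-case cost of a finite key.

**Theorem 1 (The square-root law).** *Let $2\le D\le m$ be integers, and put $c_0=5\cdot10^{-6}$.*

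*(i) For every input law and every channel with fibers of size at most $D$,*
$$J_{\rm free}-J_m\le30\sqrt{D/m}.$$

*(ii) There are an input law and a channel, with fibers of size at most $D$ and with $O(m^2)$ inputs and outputs, such that*
$$J_{\rm free}-\overline J_m\ge c_0\sqrt{D/m}.$$
*If $D\ge3$, this channel also has $J_{\rm free}=F_A$.*

For (i), we sample $m$ values of the optimal key and let them claim outputs in order until the channel's quotas are full. Rejections fall mostly on the last $\sqrt{Dm}$ keys. Those keys receive strong backup scores and fill the remaining quotas. Concentrating the repairs in this way avoids a logarithmic loss (Section A.1).

For (ii), the input asks questions about a hidden random state, and the output reports the answers. A nearly optimal key must answer almost as one fixed state would. We choose the law of the state so that no short list of states reproduces its correlations (Sections A.2 to A.4).

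**Corollary 1 (Key length).** *Let $D\ge2$ and $0<\varepsilon<c_0$. The least $b$ such that $J_{\rm free}-J_{2^b}\le\varepsilon$ for all input laws and all channels with fibers of size at most $D$ is*
$$\log_2D+2\log_2(1/\varepsilon)+O(1).$$

Indeed, $m\ge900D/\varepsilon^2$ suffices by (i), and $m\ge c_0^2D/\varepsilon^2$ is necessary by (ii). Values $m<D$ are excluded because $\overline J_m\le\overline J_D$. Even two choices per input can therefore double the leading term $\log_2(1/\varepsilon)$ of the binary symmetric case.

## 5 WHEN THE BINARY RATE SURVIVES

The output alphabets in Theorem 1(ii) grow with $m$. The next result shows that they have to.

**Definition 2 (Menu channel).** The *menu channel* with $d$ outputs receives a uniformly random subset of $\{1,\dots,d-1\}$. It emits a uniformly random member, or a special symbol if the subset is empty.

**Theorem 2 (Bounded output alphabets).**

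*(i) There is an absolute constant $C$ such that, for all $d\ge2$ and $m\ge1$, every input law and every channel with at most $d$ outputs satisfy*
$$J_{\rm free}-J_m\le d^{Cd}/m.$$

*(ii) For every $\varepsilon>0$ there is $c>0$ such that, for $d\ge1/c$ and $1\le m\le2^{cd}$, the menu channel with $d$ outputs satisfies*
$$J_{\rm free}-\overline J_m\ge c\,m^{-1/2-\varepsilon}.$$

Let $C_d$ be the supremum of $m(J_{\rm free}-J_m)$ over all $m$, all input laws, and all channels with at most $d$ outputs. Taking $\varepsilon=1/4$ and $m=\lfloor2^{cd}\rfloor$ gives
$$2^{\Omega(d)}\le C_d\le d^{O(d)}.$$

Part (i) uses transport duality to replace all inputs by one family of maxima of $d$ coordinates. We round the optimal key law for this whole family at once (Section A.5). For (ii), a nearly optimal key must act like a ranking of the items, and a mixture of few rankings leaves a measurable error in its Fourier coefficients (Section A.6).

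## 6 DISCUSSION

The $1/m$ guarantee for binary symmetric rewriting extends to every fixed output alphabet, but its constant grows quickly. For outputs of $n$ bits, the menu channel keeps the loss above $c\,m^{-1/2-\varepsilon}$ for keys of up to $c2^n$ bits. The fiber bound has no dependence on document length. It shows that the sets of admissible outputs, which cap injection, also bound the key length needed to approach the optimum.

### 6.1 Limitations

The results concern mutual information for one use of a key. They do not address a particular detector or computational security. The realizations depend on the input law and the channel, and we make no efficiency claim. The lower bounds use constructed channels, and natural-language rewriting may be easier. We have not optimized the constants in Theorem 1. Our bounds determine $\log C_d$ only up to a factor $O(\log d)$.

## REPRODUCIBILITY STATEMENT

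There are no experiments. Section A proves both theorems.

**Appendix roadmap.** Section A.1 proves the fiber upper bound, and Sections A.2 to A.4 construct the matching channels. Sections A.5 and A.6 treat bounded output alphabets. Auxiliary notation is local to each subsection.

## A PROOFS

### A.1 Proof of Theorem 1(i): sampling and repair

A *backup score* is a random function
$$\xi(z)=\frac{De^{E(z)}}{(1+DE(z))^2},$$
where the $E(z)$ are independent standard exponentials. Integration gives $\mathbb E\xi(z)=1$. Since $\log(1+s)\le\sqrt s$, we also have $\log_+(D/\xi(z))\le2\sqrt{DE(z)}$, where $\log_+=\max\{\log,0\}$.

**Lemma 1 (Filling quotas).** *Let $c=(c_z)$ be nonnegative integers with sum $L$, and let $\xi_1,\dots,\xi_L$ be independent backup scores. There is an assignment $i\mapsto z_i$, depending on their exponentials, that uses each $z$ exactly $c_z$ times and satisfies*
$$\mathbb E\sum_i\log_+\frac D{\xi_i(z_i)}\le6\sqrt D\,\|c\|_2.$$

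*Proof.* Assign the indices in order. When $j$ indices remain, let $\pi_z$ be the remaining quota of $z$ divided by $j$. Give the next index $i$ the output minimizing $E_i(z)/\pi_z$. The winner has law $\pi$, and the minimum is an independent standard exponential. Hence $\mathbb E[E_i(z_i)\mid\pi]=\sum_z\pi_z^2$.

The winners are draws without replacement from an urn with $c_z$ balls of color $z$, so the remaining balls form a uniform $j$-subset. Two independent draws from that subset are the same ball with probability $1/j$. Otherwise they are a uniform pair of distinct balls. Thus
$$\mathbb E\sum_z\pi_z^2\le\frac1j+\frac{\|c\|_2^2}{L^2}.$$
By Jensen's inequality, this step costs at most $2\sqrt D\,(j^{-1/2}+\|c\|_2/L)$. Sum over $j$ and use $\sqrt L\le\|c\|_2$. □

**Scores.** Let $(U,f_U)$ attain $J_{\rm free}$, and put $w_u(z)=\Pr[Y'=z\mid U=u]/q(z)$. Then
$$\mathbb Ew_U(z)=1,\qquad J_{\rm free}=\mathbb E\log w_U(f_U(Y)).$$
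Draw independent copies $U_1,\dots,U_m$. Identify key $k$ with the interval $[k-1,k)$. Give each of its dyadic subintervals $I$, including the whole interval, an independent backup score $\xi_I$. Set
$$T=\sqrt{Dm},\qquad\beta_k=\Big(1+\frac{m-k+1}T\Big)^{-2},\qquad v(k,z)=w_{U_k}(z)+\beta_k\sum_{I\subseteq[k-1,k)}|I|^2\xi_I(z).$$
These scores do not depend on the input. Since $\sum_I|I|^2=2$ and $\sum_k\beta_k\le T$,
$$\mathbb E\sum_{k,z}q(z)v(k,z)\le m+2T.\tag{2}$$

**An exact realization.** Fix $y$, and write $a_z=A(z\mid y)$ and $n_z=\lfloor ma_z\rfloor$ for $z$ in its fiber. Key $k$ proposes $z=f_{U_k}(y)$. If fewer than $n_z$ earlier keys proposed $z$, assign its whole interval to $z$. Otherwise *release* the key.

Let $N_z\sim\mathrm{Bin}(m,a_z)$ count all proposals of $z$, and put $c_z=(n_z-N_z)_+$. There are $\sum_zc_z+s$ released keys, where $s=\sum_z(ma_z-n_z)$. Assign the first $\sum_zc_z$ of them by Lemma 1 with quotas $c$.

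For the other $s$ keys, use binary expansions $ma_z-n_z=\sum_{j\ge1}c_z^{(j)}2^{-j}$. For $j=1,2,\dots$, take from these keys the next $\sum_zc_z^{(j)}\le D$ unused dyadic intervals of length $2^{-j}$. Assign them by Lemma 1 with quotas $c^{(j)}$. The lengths are nonincreasing and sum to $s$, so these intervals tile the $s$ keys.

Let $G_k(z\mid y)$ be the length of the part of key $k$ assigned to $z$. Then $\sum_kG_k(z\mid y)=ma_z$, as required.

**The cost of backups.** If an interval $I$ of a released key $k$ is assigned to $z$, then
$$\log v(k,z)\ge\log(D\beta_k)-2\log\frac1{|I|}-\log_+\frac D{\xi_I(z)}.$$
The choice of intervals and quotas is independent of the backup scores. Also $c_z\le|N_z-ma_z|$, so $\mathbb E\|c\|_2\le\sqrt m$. By Lemma 1, the two subtracted terms, weighted by $|I|$ and summed, have expectation at most
$$6T+\sum_{j\ge1}2^{-j}(2jD\log2+6D)\le6T+9D\le15T.$$

**The cost of released proposals.** Given that key $k$ proposes $z$, its release depends only on earlier keys. Call its probability $\rho_{kz}$. Jensen's inequality gives $\mathbb E[\log w_U(z)\mid f_U(y)=z]\le\log(1/a_z)$. Therefore
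$$\mathbb E\sum_{k,z}G_k(z\mid y)\log v(k,z)\ge m\,\mathbb E\log w_U(f_U(y))-15T-\sum_{k,z}a_z\rho_{kz}\log\frac1{Da_z\beta_k}.\tag{3}$$

Fix $z$, and put $t=m-k+1$, $\tau=\sqrt{2m/a_z}$ and $x_z=Da_z$. Release requires a variable $N\sim\mathrm{Bin}(m-t,a_z)$ to reach $n_z$, and hence requires $N-\mathbb EN+1>ta_z$. Markov's inequality for the square gives $\rho_{kz}\le(ma_z+1)/(ta_z)^2$. If $ma_z\ge1$, it follows that
$$\rho_{kz}\le\min\{1,(\tau/t)^2\}.$$
This also holds if $ma_z<1$, since then $\tau>m\ge t$.

Comparison with integrals gives $\sum_k\rho_{kz}\le2\tau$ and
$$\sum_k\rho_{kz}\sqrt{t/\tau}\le\sum_{t\ge1}\min\{1,(\tau/t)^{3/2}\}\le3\tau.$$
The logarithm in the last sum of (3) is at most $x_z^{-1/2}+2\sqrt{t/T}$. Output $z$ therefore contributes at most
$$a_z\tau\Big(2x_z^{-1/2}+6\sqrt{\tau/T}\Big)=\frac TD\Big(2\sqrt2+6\cdot2^{3/4}x_z^{1/4}\Big).$$
There are at most $D$ numbers $x_z$ and their sum is $D$, so $\sum_zx_z^{1/4}\le D$. The last sum in (3) is thus at most $13T$.

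Average (3) over $y$ and combine it with (1) and (2). The random realization has expected injection at least $J_{\rm free}-30T/m$, so some realization attains this value. □

### A.2 Correlations that few states cannot reproduce

The following lemma counts sign patterns, in the manner of Alon et al. (1985).

**Lemma 2.** *Let $N\ge1$ and $n=18N+1$. There is a random pair $(X,X')\in\{\pm1\}^n\times\{\pm1\}^n$ such that, for any $N$ pairs of sign vectors $(x^k,x'^k)$ and any real weights $\alpha_k$,*
$$\frac1{n^2}\sum_{i,j}\Big|\mathbb EX_iX'_j-\sum_{k=1}^N\alpha_kx^k_ix'^k_j\Big|\ge\frac1{31\sqrt N}.$$
*Each pair $(X_i,X'_j)$ takes all four values with positive probability.*

*Proof.* For an $n\times n$ sign matrix $\Sigma$, take $X$ uniform and $X'_j=\operatorname{sign}\sum_i\Sigma_{ij}X_i$. The sum is nonzero because $n$ is odd. By symmetry,
$$\mathbb EX_iX'_j=\delta\Sigma_{ij},\qquad\delta=\frac1n\mathbb E\Big|\sum_iX_i\Big|.$$
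The sum $\sum_iX_i$ has second moment $n$ and fourth moment at most $3n^2$, so Hölder's inequality gives $\delta\ge1/\sqrt{3n}$. All coordinates are fair and $\delta<1$, which proves the last assertion.

Consider the set of positions $(i,j)$ where $\sum_k\alpha_kx_i^kx'^k_j>0$. For fixed sign vectors it is cut out by a homogeneous halfspace in $\mathbb R^N$. Such halfspaces have VC dimension $N$, so they cut out at most $(n^2+1)^N$ subsets of $n^2$ points (Sauer, 1972). Over all sign vectors there are at most $2^{2nN}(n^2+1)^N\le2^{3nN}$ such sets.

Choose $\Sigma$ uniformly. By Hoeffding's inequality, its positive set differs from a given set in fewer than $n^2/4$ positions with probability at most $e^{-n^2/8}$. Since $2^{3nN}e^{-n^2/8}<1$, some $\Sigma$ differs from every candidate in at least $n^2/4$ positions. Each such position has error at least $\delta$, and $\delta/4\ge1/(31\sqrt N)$. □

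### A.3 Proof of Theorem 1(ii): three or more choices

Let $B=\lfloor D/3\rfloor\ge D/5$ and $N=\lfloor2m/B\rfloor$. Take $(X,X')$ from Lemma 2 and an independent uniform $W\in\{1,\dots,B\}$. A *state* is any triple $(w,x,x')$ of a block index and two sign vectors.

**The channel.** Each pair $(i,j)$ has six *questionnaires*. First ask for one of $X_i$ and $X'_j$. Then ask for the other either never, or only after the answer $+1$, or only after the answer $-1$. Each questionnaire has two or three outcomes. An outcome records the answers but not their order, so a *complete* outcome $\{X_i=\sigma,X'_j=\sigma'\}$ belongs to exactly two questionnaires.

An input is a list of statements. With probability $1/2$ it is the *blank list*, consisting of the $B$ statements $\{W=w\}$. Otherwise choose $(i,j)$ and a questionnaire uniformly. Independently choose $Q\subseteq\{1,\dots,B\}$ with pairwise independent fair membership bits. The list then contains

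- the statement $\{W=w\}$ for each $w\notin Q$;
- the conjunction of $\{W=w\}$ with each outcome of the questionnaire, for each $w\in Q$.

The channel draws $(W,X,X')$ and emits the unique true statement on the list.

Fibers have size at most $3B\le D$. Distinct nonzero parities generate $Q$ from a sample space of size at most $2B$. There are thus $O(Bn^2)=O(m^2)$ inputs and outputs.

**An exact formula for the gap.** Let $a(z)$ be the probability that statement $z$ is true, and $\pi(z)$ the probability that it is listed. For any realization, define
$$t_k(z)=\Pr[Y'=z\mid K=k,\ z\text{ is listed}].$$
We have $q=\pi a$, $\Pr[Y'=z\mid K=k]=\pi(z)t_k(z)$, and $F_A=\sum_z\pi(z)a(z)\log(1/a(z))$. Hence
$$\Gamma:=F_A-I(K;Y')=\sum_{k,z}\nu_k\pi(z)\,t_k(z)\log\frac1{t_k(z)}.\tag{4}$$
When the key is $(W,X,X')$, every $t_k(z)$ is $0$ or $1$. Thus $J_{\rm free}=F_A$.

Now take any realization with at most $m$ keys. Say that $k$ *marks* $z$ if $t_k(z)>1/2$. The expected number of listed statements that are marked but not emitted, or emitted but not marked, is
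$$\sum_{k,z}\nu_k\pi(z)\min\{t_k(z),1-t_k(z)\}\le\gamma:=\Gamma/\log2.$$
Here we used (4) and concavity of $t\log(1/t)$ on each half of $[0,1]$. So, except with probability $\gamma$, the output is the only marked statement on the list.

**Each key is close to a state.** Say that $k$ *fails* on a list if it does not mark exactly one of its statements. Let $\phi_k$ be the probability of this event, so that $\sum_k\nu_k\phi_k\le\gamma$. We claim that there is a state $\omega_k$ for which the marked and true statements on the list coincide, except with probability $24\phi_k$.

If $k$ fails on the blank list, then $\phi_k\ge1/2$ and any state works. Otherwise it marks one statement $\{W=w^*\}$. Set $x_i=+1$ exactly when it marks $\{W=w^*,X_i=+1\}$, define $x'$ likewise, and let $\omega_k=(w^*,x,x')$.

Call $(i,j)$ *good* if each of its questionnaires has exactly one marked outcome in block $w^*$ and none in any other block. For a good pair, marks agree with truth in block $w^*$:

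- The two questionnaires without a second question show this for single answers.
- A questionnaire that follows up on a false answer already contains the true single answer, which is marked. So no false complete outcome is marked.
- A questionnaire that follows up on a true answer then forces the true complete outcome to be marked.

In the other blocks all statements are false and unmarked.

For a bad pair, take a questionnaire that violates the condition. If it has a marked outcome in a block $w\ne w^*$, the key fails whenever $w\in Q$ and $w^*\notin Q$. If it has none, the key fails whenever $w^*\in Q$. Either event has probability at least $1/4$. The input therefore involves a bad pair with probability at most $6\cdot4\,\phi_k$, proving the claim.

**Few states are not enough.** Except with probability $25\gamma$, the output is the listed statement that is true in $\omega_K$. Let $\tilde a(z)=\Pr[z\text{ is true in }\omega_K]$. Comparing the two output laws gives
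$$\sum_z\pi(z)|a(z)-\tilde a(z)|\le50\gamma.$$

Write $\omega_k=(w_k,x^k,x'^k)$. Every complete statement has $\pi(z)=1/(12n^2)$. For fixed $w,i,j$, summing the four differences $a-\tilde a$ with signs $\sigma\sigma'$ gives
$$\frac1B\mathbb EX_iX'_j-\sum_{k:\,w_k=w}\nu_kx_i^kx'^k_j.$$
At least $B/2$ blocks contain at most $N$ of the states $\omega_k$. Applying Lemma 2 in each of them, with weights $B\nu_k$, yields
$$50\gamma\ge\frac1{12}\cdot\frac B2\cdot\frac1{31B\sqrt N}.$$
Since $N\le10m/D$,
$$\Gamma\ge\frac{\log2}{37200\sqrt{10}}\sqrt{D/m}>c_0\sqrt{D/m}.\qquad\square$$

### A.4 Proof of Theorem 1(ii): two choices

Use Lemma 2 with $N=m$. A state is now any pair of sign vectors. The outputs are the $4n$ *literals* $\{X_i=\pm1\}$ and $\{X'_j=\pm1\}$. The channel draws $(X,X')$ and handles three types of input.

- With probability $4/9$, the input is a uniform literal, which is copied.
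- With probability $4/9$, it is a uniform variable, and the output is its true literal.
- With probability $1/9$, it is a uniform ordered pair $(z,z')$ with one literal from each vector, in either order. The output is $z'$ if $z$ is false and $z'$ is true. Otherwise it is $z$.

Fibers have size at most two, and there are $O(m^2)$ inputs.

**The objective.** A keyed channel is described by two functions. Let $u(z)$ be its probability of answering the variable of $z$ with $z$, and $s(z,z')$ its probability of switching to $z'$. Write $\langle\cdot\rangle$ for uniform averages. The channel emits $z$ with probability $\rho(z)/(36n)$, where
$$\rho(z)=4+8u(z)+\big[1-\langle s(z,\cdot)\rangle+\langle s(\cdot,z)\rangle\big].$$
The bracket lies in $[0,2]$. Define
$$\mathcal L(u,s)=-\langle\rho\log\rho\rangle+\langle s\rangle\log\sqrt3.$$
The key average of $s$ is fixed by $A$. Every realization therefore has
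$$I(K;Y')=\kappa-\tfrac19\mathbb E\mathcal L(u_K,s_K),$$
with $\kappa$ independent of the realization. A state $\omega$ defines a deterministic pair $(u_\omega,s_\omega)$. By symmetry, its value $\mathcal L_0$ does not depend on $\omega$.

**Stability.** The derivative of $\mathcal L$ in a direction $\dot s$ is
$$\Big\langle\dot s(z,z')\Big(\log\sqrt3-\log\frac{\rho(z')}{\rho(z)}\Big)\Big\rangle.$$
Suppose first that $u=u_\omega$. For every $s$, true literals have $\rho\in[12,14]$ and false literals have $\rho\in[4,6]$. The ratio $\rho(z')/\rho(z)$ is at least $2$ where $s_\omega=1$, and at most $3/2$ elsewhere. Since $\log(2/\sqrt3)>1/7$, integration from $s_\omega$ to $s$ gives
$$\mathcal L(u_\omega,s)\ge\mathcal L_0+\tfrac17\langle|s-s_\omega|\rangle.$$

For general $u$, draw a state $\Omega$ with independent coordinates and $\mathbb Eu_\Omega=u$. The second derivative of $\rho\log\rho$ is at least $1/14$ on $[4,14]$, so
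$$\mathcal L(u,s)\ge\mathbb E\mathcal L(u_\Omega,s)+\tfrac{16}7\langle u(1-u)\rangle.$$
Let $\omega$ be a most likely value of $\Omega$. Each entry of $s_\Omega$ depends on two variables, so
$$\mathbb E\langle|s_\Omega-s_\omega|\rangle\le2\langle\min\{u,1-u\}\rangle\le4\langle u(1-u)\rangle.$$
The last three displays imply $\mathcal L(u,s)\ge\mathcal L_0+\frac17\langle|s-s_\omega|\rangle$.

**The gap.** The key $(X,X')$ attains $\mathcal L_0$. For any realization with at most $m$ keys, choose $\omega_k$ as above. The triangle inequality gives
$$J_{\rm free}-I(K;Y')\ge\frac1{63}\Big\langle\Big|\mathbb Es_{(X,X')}-\sum_k\nu_ks_{\omega_k}\Big|\Big\rangle.$$
On the pair $(\{X_i=\sigma\},\{X'_j=\sigma'\})$ we have $s_{(x,x')}=\frac14(1-\sigma x_i)(1+\sigma'x'_j)$. Its average against $-\sigma\sigma'$ is $x_ix'_j/4$, and the same holds in the opposite order. Lemma 2 now bounds the gap below by $1/(7812\sqrt m)>c_0\sqrt{2/m}$. □

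### A.5 Proof of Theorem 2(i): rounding and lifting

We may assume that there are exactly $d\ge2$ outputs. Let $(U,f_U)$ attain $J_{\rm free}$, and let $\mu$ be the law of
$$\theta_U=\big(\log\Pr[Y'=z\mid U]\big)_{z=1}^d\in[-\infty,0]^d.$$
For $\lambda\in\mathbb R^d$, put $\Phi_\lambda(\theta)=\max_z(\theta(z)+\lambda_z)$. This is finite on the support of $\mu$. Maxima and floors of vectors are taken coordinatewise.

**Lemma 3 (Rounding).** *There are points $\theta_1,\dots,\theta_m$ in the support of $\mu$ such that $\sigma=\sum_k\delta_{\theta_k}-m\mu$ satisfies*
$$\Big|\int\max\{\Phi_\lambda,-j\}\,d\sigma\Big|\le\Lambda_j:=d^{C'd}(j+3)^{2d+7}$$
*for all integers $j\ge1$ and all $\lambda\le0$. Here $C'$ is an absolute positive integer.*

*Proof.* **Rounding sets.** We use a weighted form of the Beck–Fiala argument. Suppose a countable family of sets $B$ has thresholds $\Delta_B>0$ with $\sum_{B\ni\theta}1/\Delta_B\le1/2$ at each point. Start from the masses $m\mu$.

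If $r>0$ masses are nonintegral, then $r\ge2$. Fewer than $r/2$ sets contain more than $\Delta_B$ of these points. Preserving the masses of those sets and the total mass imposes fewer than $r$ linear equations. We can therefore move the nonintegral masses, subject to these equations, until another becomes integral.

Repeat until all masses are integral. Each stays between its original floor and ceiling. A set keeps its mass until it contains at most $\Delta_B$ nonintegral points, so at the end $|\sigma(B)|\le\Delta_B$.

**Rounding orthants.** Take countably many maps $\phi$ from the support to $\mathbb Z^{d+1}$, with weights $\alpha_\phi$ summing to $1$. Suppose each coordinate of $\phi$ lies in an interval of $2^h$ integers, where $h$ may depend on $\phi$. Apply the preceding argument to the preimages of all products of dyadic subintervals, with thresholds $2(h+1)^{d+1}/\alpha_\phi$.

Each point lies in $(h+1)^{d+1}$ such boxes for each map, so the hypothesis holds. Each *orthant* $\{\phi\le c\}$ is a disjoint union of at most that many boxes. Thus
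$$|\sigma\{\phi\le c\}|\le2(h+1)^{2d+2}/\alpha_\phi.$$

For $j\ge1$ and $\ell\ge0$, define $t^\ell_0=0$ and $t^\ell_z=\lfloor2^\ell\max\{\theta(z),-j\}\rfloor$ for $1\le z\le d$. For each pair $(j,\ell)$ use the $d+2$ maps
$$t^\ell\qquad\text{and}\qquad\phi^{\ell,z}=(t_i^{\ell+1}-2t_z^\ell)_{i=0}^d\quad(0\le z\le d).$$
Give each the weight $[(d+2)j(j+1)(\ell+1)(\ell+2)]^{-1}$, and take $h=j+\ell+2$. All their orthants then satisfy
$$|\sigma\{\phi\le c\}|\le2(d+2)(j+\ell+3)^{2d+6}.\tag{5}$$

**Expanding the maximum.** Fix $j$ and $\lambda\le0$. Set $\lambda_0=-j$, $\lambda_z^\ell=\lfloor2^\ell\lambda_z\rfloor$, and $M_\ell=\max_{0\le z\le d}(t_z^\ell+\lambda_z^\ell)$. Then
$$\max\{\Phi_\lambda,-j\}=\lim_\ell2^{-\ell}M_\ell=M_0+\sum_{\ell\ge0}2^{-\ell-1}(M_{\ell+1}-2M_\ell).$$
Here $-M_0=\sum_{s=1}^j\mathbf 1\{M_0\le-s\}$ is a sum of $j$ orthant indicators for $t^0$. Each increment $M_{\ell+1}-2M_\ell$ lies in $\{0,1,2\}$.

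For $s\in\{0,1\}$, consider the event that $z$ is the least maximizer in $M_\ell$ and the increment is at most $s$. Since $t_i^\ell=\lfloor t_i^{\ell+1}/2\rfloor$, this event says that, for every $i$,
$$\lfloor\phi_i^{\ell,z}/2\rfloor\le\lambda_z^\ell-\lambda_i^\ell-\mathbf 1\{i<z\}\qquad\text{and}\qquad\phi_i^{\ell,z}\le s+2\lambda_z^\ell-\lambda_i^{\ell+1}.$$
It is therefore an orthant for $\phi^{\ell,z}$. The increment equals $2$ minus the sum of these $2(d+1)$ indicators.

Constants integrate to zero under $\sigma$. Apply (5), using $j+\ell+3\le(j+3)(\ell+1)$ and $\sum_\ell2^{-\ell}(\ell+1)^{2d+6}\le d^{O(d)}$. □

**Lifting.** We next raise small probabilities for a few keys to cancel the rounding errors. For each $j\ge1$, group the keys by the vector $\lfloor\max\{\theta_k,-j\}\rfloor$. There are at most $(j+1)^d$ groups. Let $R_j$ contain $2\Lambda_j$ keys from each group, or the whole group if it is smaller.

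Every key belongs to some $R_j$. Let $j(k)$ be the least such index, and define
$$\tilde\theta_k=\max\{\theta_k,\,3-j(k)\}\in\mathbb R^d.$$
Since each $e^{\theta_k}$ is a probability vector,
$$\sum_{k,z}e^{\tilde\theta_k(z)}\le m+d\sum_{j\ge1}2\Lambda_j(j+1)^de^{3-j}\le m+d^{O(d)}.\tag{6}$$

We claim that, for every $\lambda\in\mathbb R^d$,
$$\frac1m\sum_k\Phi_\lambda(\tilde\theta_k)\ge\int\Phi_\lambda\,d\mu.\tag{7}$$
Adding a constant to $\lambda$ shifts both sides equally, so assume $\max_z\lambda_z=0$ and write $\Phi=\Phi_\lambda$. On the support of $\mu$,
$$\Phi=-\sum_{j\ge1}g_j,\qquad g_j=\max\{\Phi,1-j\}-\max\{\Phi,-j\}\in[0,1].$$
Let $n_j$ count the keys with $\Phi(\theta_k)<1-j$. Only these have $g_j(\theta_k)>0$. Together with Lemma 3, this gives $\int g_j\,d\sigma\le\min\{2\Lambda_j,n_j\}$. Hence
$$\sum_k\Phi(\theta_k)\ge m\int\Phi\,d\mu-\sum_j\min\{2\Lambda_j,n_j\}.$$

Within a group at level $j$, the values of $\max\{\Phi,-j\}$ differ by at most $1$. Either $R_j$ contains all $n_j$ counted keys, or it contains $2\Lambda_j$ keys from the group of one of them. In both cases it contains at least $\min\{2\Lambda_j,n_j\}$ keys with $\Phi(\theta_k)\le2-j$.

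Each of these keys has $\Phi(\tilde\theta_k)\ge3-j$, so lifting moves its value across $[2-j,3-j]$. These unit intervals have disjoint interiors, and lifting lowers no value. The total gain is at least $\sum_j\min\{2\Lambda_j,n_j\}$, which proves (7).

**An exact realization.** Fix $y$ and put $a=A(\cdot\mid y)$. By linear programming duality, the maximum of $\mathbb E\tilde\theta_K(Y')$ over couplings of a uniform $K$ with $Y'\sim a$ equals
$$\min_\lambda\Big[\frac1m\sum_k\Phi_\lambda(\tilde\theta_k)-\sum_za_z\lambda_z\Big].$$
By (7) and $f_U(y)\sim a$, this is at least $\mathbb E\theta_U(f_U(y))$. Use a maximizing coupling for each $y$. This realizes $A$ and gives $\mathbb E\tilde\theta_K(Y')\ge-H(Y'\mid U)$.

Finally apply (1) with $v(k,z)=e^{\tilde\theta_k(z)}/q(z)$. By (6),
$$I(K;Y')\ge H(Y')-H(Y'\mid U)-d^{O(d)}/m=J_{\rm free}-d^{O(d)}/m.\qquad\square$$

### A.6 Proof of Theorem 2(ii): the menu channel

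Put $n=d-1$. A ranking of the items defines the map that selects the first available item. Up to relabeling, its output law is $g$, with $g_j=2^{-j}$ for $1\le j\le n$ and mass $2^{-n}$ on the special symbol. A uniform ranking realizes the menu channel, so $J_{\rm free}\ge H(Y')-H(g)$.

**Each key is close to a ranking.** Fix a keyed channel with output law $r$. Label the items so that $r_1\ge\dots\ge r_n$, and let
$$e_j=\Pr[\min Y=j,\ Y'\ne j],\qquad e=\sum_je_j.$$
Then $\sum_j(r_j-g_j)_+\le e$. An index with $r_j>3g_j$ has $e_j\le g_j\le(r_j-g_j)/2$. The indices with $r_j\le3g_j$ therefore carry at least half of $e$.

For $r^s=(1-s)g+sr$ and $0\le s<1$,
$$\frac d{ds}H(r^s)=\mathbb E\Big[\mathbf 1\{Y\ne\emptyset\}\log\frac{r^s_{\min Y}}{r^s_{Y'}}\Big].$$
The logarithm is nonnegative. If $\min Y=j\ne Y'$ and $r_j\le3g_j$, then $r_j^s-r_{Y'}^s\ge(1-s)g_j/2$ and $r_j^s\le3g_j$. The logarithm is then at least $(1-s)/6$. Integration gives $H(r)-H(g)\ge e/24$.

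Now take any realization with at most $m$ keys, and let $\Gamma=J_{\rm free}-I(K;Y')$. We have assigned a ranking to each key. The output differs from that ranking's choice with probability at most $24\Gamma$.

Let $P_{kz}$ be the set of items preceding $z$ in ranking $k$. For subsets $R$ of the other $n-1$ items, define
$$\varphi_z(R)=\sum_k\nu_k\mathbf 1\{P_{kz}\cap R=\emptyset\},\qquad\psi_z(R)=\frac1{1+|R|},\qquad f_z=\varphi_z-\psi_z.$$
Norms refer to uniform $R$. The mean total variation distance between $A$ and the mixture of rankings is $\frac14\sum_z\|f_z\|_1$. Thus
$$\sum_z\|f_z\|_1\le96\Gamma.\tag{8}$$

**Few rankings leave Fourier mass.** With $\chi_T(R)=(-1)^{|T\cap R|}$,
$$\mathbf 1\{P\cap R=\emptyset\}=2^{-|P|}\sum_{T\subseteq P}\chi_T(R).$$
The Fourier coefficients of $\varphi_z$ are therefore nonnegative and sum to $1$. The same holds for $\psi_z$, which comes from a uniform ranking. By symmetry, $\widehat\psi_z(T)\le1/\binom{n-1}t$ when $|T|=t$.

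For $0\le t\le n-1$, each ranking $k$ has an item $z$ with $|P_{kz}|=t$. It contributes $\nu_k2^{-t}$ to $\widehat\varphi_z(P_{kz})$. Expanding the square and using $\sum_k\nu_k^2\ge1/m$, we obtain
$$\sum_z\sum_{|T|=t}\widehat f_z(T)^2\ge\frac{4^{-t}}m-\frac{2n}{\binom{n-1}t}\ge\frac{4^{-t}}{2m},\tag{9}$$
provided that $\binom{n-1}t\ge4^{t+1}nm$.

Hypercontractivity (Bonami, 1970) states that $\sum_T\eta^{|T|}\widehat f(T)^2\le\|f\|_{1+\eta}^2$ for real functions on the uniform cube and $0<\eta\le1$. Since $|f_z|\le1$, we have $\|f_z\|_1\ge\|f_z\|_{1+\eta}^{1+\eta}$. Combining these facts with (8), (9), and subadditivity of $x^{(1+\eta)/2}$ gives
$$96\Gamma\ge\Big(\frac{(\eta/4)^t}{2m}\Big)^{(1+\eta)/2}.\tag{10}$$

**Parameters.** Choose $\eta\in(0,1]$ with $(1+\eta)^2\le1+2\varepsilon$. Put $L=(4/\eta)^{1/\eta}$ and $t=\lceil\log_Lm\rceil+2$. For sufficiently small $c=c(\varepsilon)$, the hypotheses $d\ge1/c$ and $m\le2^{cd}$ imply $n\ge514$ and $t\le(n-1)/(8L)$. Using $2^t\ge t^2/2$,
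$$\binom{n-1}t\ge\Big(\frac{n-1}t\Big)^2(8L)^{t-2}\ge\frac{(n-1)^2}{128}\,4^tm\ge4^{t+1}nm.$$
So (9) applies. Also $(4/\eta)^t\le(4/\eta)^3m^\eta$. By (10), $\Gamma$ is at least a positive constant, depending only on $\varepsilon$, times $m^{-(1+\eta)^2/2}$. After decreasing $c$ if necessary, $\Gamma\ge c\,m^{-1/2-\varepsilon}$. □
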